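\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\PPZ}{\mathsf{PPZ}}
\newcommand{\DEL}{\mathsf{DEL}}
\newcommand{\DELPPZ}{\mathsf{DEL}\text{-}\mathsf{PPZ}}
\newcommand{\RANK}{\mathsf{RANK}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sol}{\operatorname{sol}}
\newcommand{\del}{\operatorname{del}}
\newcommand{\cov}{\operatorname{cov}}

\begin{document}
\title{The Cost of Deleting Literals from a Random $k$-CNF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithm $\DELPPZ$ of Ghosh and Misra guesses variables and deletes literals to turn a $3$-CNF into a $2$-CNF. We ask how well any procedure of this kind can do: how many formulas of width $\ell$, each implying a given $k$-CNF, are needed to cover its solutions? We answer this for planted random $k$-CNFs with $n$ variables and $\lceil 2^kn/k\rceil$ clauses, where $k$ is fixed and $n\to\infty$. If the narrow formulas are obtained by deleting literals and $\ell=\lceil\lambda k\rceil$ for a fixed $0<\lambda<1$, the number is $2^{(1-\sigma(\lambda)+o_k(1))n}$, where
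\[
\sigma(\lambda)=\frac1{\ln2}\int_0^{1/2}\frac{(1-t)^{-\lambda}-1}{t}\,dt .
\]
The optimum is attained by a rule that uses only a random permutation and a random assignment. If arbitrary $\ell$-CNFs are allowed, the number is $2^{n-\Theta(\ell n/k)}$ for $\log k\le\ell<k$. Thus some $k$-CNFs require depth-three OR-AND-OR circuits of size $2^{(1-o_k(1))n}$ when the bottom fan-in is $o(k)$, and the logarithmic width in Schuler's reduction is necessary.
\end{abstract}

\section{Introduction}
Many algorithms for satisfiability make progress by shortening clauses. The algorithm $\PPZ$ of Paturi, Pudl\'ak and Zane \cite{PPZ} and its refinement \cite{PPSZ} do so by assigning variables in a random order. Ghosh and Misra \cite{GM} considered a more direct method, $\DEL$, which removes a random literal from every clause of a $3$-CNF and solves the resulting $2$-CNF. Their algorithm $\DELPPZ$ interleaves the two. For long clauses, Schuler's reduction \cite{Sch,CIP} writes any CNF with $\Delta n$ clauses as a disjunction of $2^{\epsilon n}$ formulas of width $O(\epsilon^{-1}\log(\Delta/\epsilon))$ (cf.\ \cite{GKW}).

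Each of these methods replaces the input by a narrower formula that implies it, and pays for the solutions that are lost. Our objective is to find out how much has to be paid. The question is about the expressive power of narrow formulas, so it is unaffected by the recently announced subexponential algorithms for $k$-SAT (cf.\ \cite{ETH}).

We need some notation. Logarithms are to base $2$, and $H$ denotes entropy. We write $\sol(\psi)\subseteq\{0,1\}^n$ for the set of solutions of $\psi$, and $S=\sol(\phi)$ for the input formula $\phi$. An \emph{$\ell$-shortening} of $\phi$ is obtained by keeping $\ell$ literals of each clause and deleting the others. Let $\del_\ell(\phi)$ be the least number of $\ell$-shortenings whose disjunction is equivalent to $\phi$. Let $\cov_\ell(\phi)$ be the least number of arbitrary $\ell$-CNFs on the same variables whose disjunction is equivalent to $\phi$. Thus $\cov_\ell(\phi)\le\del_\ell(\phi)$, and $\cov_\ell(\phi)$ is the least top fan-in of an OR-AND-OR circuit for $\phi$ with bottom fan-in $\ell$.

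These numbers also measure success probabilities. Suppose a random shortening keeps each $\alpha\in S$ with probability at least $s$. Then $\lceil n/s\rceil$ samples cover $S$ with positive probability. Conversely, a random member of a cover of size $t$ keeps each solution with probability at least $1/t$. Guessing variables is included in this model: a $2$-CNF built by $\DELPPZ$, together with the values assigned so far, implies a $2$-shortening of the input.

For $\ell=1$, every $k$-CNF satisfies $\cov_1(\phi)\le2^{n-\Omega(n/k)}$ \cite{MRW,IMP}. For a lower bound, take $n/k$ disjoint parity constraints on $k$ variables each. This formula has $2^{n-n/k}$ solutions, all isolated, so \cite{PPZ} gives $\cov_\ell(\phi)\ge2^{n/\ell-n/k}$. Stronger methods exist for $\ell=2$ \cite{PSZ}, and consecutive bottom fan-ins were separated in \cite{SBI}. However, in all bounds for $k$-CNFs that we know of, the coefficient of $n$ in the exponent tends to $0$ as $\ell$ grows. Bounds of $2^{n-o(n)}$ for every constant $\ell$ are known by counting arguments \cite{IPZ,SS}, for functions that are not CNFs of bounded width. The recent restriction lemma of \cite{OAI} expands a restricted $k$-CNF into narrow CNFs, but the expansion is signed and is not a disjunction.

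We prove two results for planted random formulas with $\lceil2^kn/k\rceil$ clauses. Theorem~\ref{T1} determines the exponent of $\del_\ell(\phi)$ for $\ell=\lceil\lambda k\rceil$ in the limit of large $k$. It equals $1-\sigma(\lambda)$. For example, halving the width costs a factor of $(3+2\sqrt2)/4\approx1.457$ per variable. Theorem~\ref{T2} shows that for $\log k\le\ell<k$,
\[
2^{n-103\ell n/k}\le\cov_\ell(\phi)\le\del_\ell(\phi)\le2^{n-\ell n/(100k)} .
\]
The lower bound is nontrivial for $\ell<k/103$, and the coefficient of $n$ in its exponent tends to $1$ as $\ell/k\to0$. On these formulas, no reduction saves more than a constant factor more in the exponent than deleting literals does.

Two tools are borrowed, and we prove them in the form we need. Lemma~\ref{PIN} is the pinning lemma \cite{Mon,RT}. Lemma~\ref{LIST} combines the hard-core containers of Campos and Samotij \cite[Theorem E]{CS} with the description of a CNF by a short list, as in Li and Zhong \cite{LZ}. The plan of simplifying a CNF and then taking a union bound goes back to \cite{IPZ}.

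\paragraph{Organization.} Section~\ref{SEC2} describes the algorithm $\RANK$ and the random formulas. Section~\ref{SEC3} analyzes $\RANK$ and shows that no deletion rule has a better exponent. Section~\ref{SEC4} treats arbitrary $\ell$-CNFs, and Section~\ref{SEC5} concludes.

\section{Ranked deletion algorithm}\label{SEC2}
Like $\PPZ$, the algorithm $\RANK$ draws a permutation of the variables and a guess for each of them. It never assigns a variable. The guesses only decide which literals are deleted, and earlier guesses are trusted more.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm} $\RANK(\phi,\ell)$, one iteration.
\begin{enumerate}
\item Choose a permutation $\pi$ of $\{1,\dots,n\}$ and $b\in\{0,1\}^n$ uniformly at random. Let $z_i$ be the literal of $x_{\pi(i)}$ that is true under $b$.
\item Rank the literals in the order $z_1,z_2,\dots,z_n,\neg z_n,\dots,\neg z_2,\neg z_1$.
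\item In each clause keep the $\ell$ earliest literals. Return the resulting formula.
\end{enumerate}}}
\end{center}

We now fix the inputs. Let $k\ge2$ and $m=\lceil2^kn/k\rceil$. A \emph{random clause} is a sequence of $k$ independent uniform literals. Repeated variables are allowed, and a shortening keeps $\ell$ of the $k$ positions. A \emph{uniform formula} consists of $m$ independent random clauses. A \emph{planted formula} is obtained by choosing a uniform assignment and conditioning each clause to be satisfied by it. Throughout, $n$ is large compared with all other parameters, and constants in $O(\cdot)$ in the proofs may depend on those parameters. ``With high probability'' refers to $n\to\infty$.

For a uniform formula, $\E|S|=2^n(1-2^{-k})^m\ge2^{n-2n/k-1}$. The planted distribution has density $|S|/\E|S|\le2^{n+1}$ with respect to the uniform one. So an event of probability $O(4^{-n})$ for uniform formulas has probability $o(1)$ for planted formulas. Also, a planted formula has $|S|<\E|S|/n$ with probability at most $1/n$. Hence with high probability it satisfies
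\begin{equation}\label{SIZE}
|S|\ge2^{n-3n/k}.
\end{equation}

Finally we record some identities. For $0<\lambda<1$ and $0\le t\le1/2$, put
\[
g_\lambda(t)=(1-t)^{1-\lambda}-(1-t).
\]
For $0\le\eta\le1/2$ and $0<\tau\le1$, direct calculation gives
\begin{gather}
H(\eta)=\frac1{\ln2}\int_0^{1/2}\frac{\min(\eta,t)}{t(1-t)}\,dt,\qquad
\sigma(\lambda)=\frac1{\ln2}\int_0^{1/2}\frac{g_\lambda(t)}{t(1-t)}\,dt,\label{ENT}\\
\min(\eta,\tau)+\min(1-\eta,\tau)=\tau+\min(\eta,\tau,1-\tau).\label{MIN}
\end{gather}
If $X$ is the product of the $\ell$ smallest of the numbers $W_1,\dots,W_k\in[0,1]$, then
\begin{equation}\label{PROD}
X\ge\tau^\ell\prod_{j=1}^k\min(1,W_j/\tau),
\end{equation}
with equality when $\tau$ is the $\ell$th smallest of these numbers.

\section{Analysis of the ranked deletion algorithm}\label{SEC3}
Fix $\lambda,\epsilon\in(0,1)$. In this section $k$ is large in terms of $\lambda$ and $\epsilon$, $\ell=\lceil\lambda k\rceil$, and $\phi$ is a uniform formula unless stated otherwise.

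\paragraph{Success probability.}
Choose $\theta\in(0,\lambda)$ with $\sigma(\theta)\ge\sigma(\lambda)-\epsilon/4$. Choose $a\in(0,1/2)$ with $(a/2)^a(1-a)\ge2^{-\epsilon/4}$. We first bound the probability that a given assignment falsifies at most $an$ shortened clauses, and then repair those clauses.

The derivative $g_\theta'(t)=1-(1-\theta)(1-t)^{-\theta}$ decreases from $\theta$ to $1-(1-\theta)2^\theta>0$ on $[0,1/2]$. So there is a random variable $\eta\in[0,1/2]$ with $\Pr[\eta>t]=g_\theta'(t)$ for $0\le t<1/2$. It satisfies $\E\min(\eta,t)=g_\theta(t)$, and Eq.~\eqref{ENT} gives $\E H(\eta)=\sigma(\theta)$.

Generate $\pi$ by drawing independent copies $\eta_1,\dots,\eta_n$ of $\eta$ and sorting them in increasing order, breaking ties at random. Give the literal of $x_v$ that is true under $b$ the \emph{weight} $\eta_v$, and give its negation the weight $1-\eta_v$. Weights do not decrease along the ranking, so $\RANK$ keeps $\ell$ literals of least weight in each clause.

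For $\alpha\in\{0,1\}^n$, put $y_v=1-\eta_v$ if $b_v=\alpha_v$ and $y_v=\eta_v$ otherwise. Let $P_\alpha$ be the distribution of the random choices that has density $\prod_v2y_v$ with respect to the true distribution. Under $P_\alpha$ the variables $\log(2y_v)$ are independent, with a common law that does not depend on $\alpha$. They have finite variance and mean $1-\E H(\eta)=1-\sigma(\theta)$. Therefore
\begin{equation}\label{LLN}
P_\alpha\Big[\prod_v2y_v\le2^{(1-\sigma(\theta)+\epsilon/4)n}\Big]\ge\frac34 .
\end{equation}

Let $\beta_\alpha(C)$ be the $P_\alpha$-probability that $\alpha$ falsifies the shortened clause $C$. By symmetry its average over a random clause does not depend on $\alpha$, so we may average over a uniform $\alpha$ as well. In the resulting joint distribution the random choices have their true law. Given these choices, the bits of $\alpha$ are independent and each literal is false with probability equal to its weight. A clause repeats a variable with probability at most $k^2/n$, so
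\begin{equation}\label{BETA}
\E_C\,\beta_\alpha(C)\le\E X+k^2/n .
\end{equation}
Here $X$ is the product of the $\ell$ smallest of $k$ independent copies of $W$, and $W$ is $\eta$ or $1-\eta$ with equal probability.

By Eq.~\eqref{MIN}, for $0<\tau\le1$,
\begin{equation}\label{ONE}
2\,\E\min(W,\tau)=\tau+g_\theta(\min(\tau,1-\tau))\le\tau^{1-\theta}.
\end{equation}
For $\tau\ge1/2$ the last step is an equality. For $\tau\le1/2$ it says that $f(\tau)-f(1-\tau)\ge0$, where $f(x)=x^{1-\theta}-x$. This holds because the difference vanishes at $0$ and $1/2$, and it is concave between them since $f''$ is increasing.

Put $\tau_i=e^{-i/k}$. If $X>0$, the $\ell$th smallest weight lies in $(\tau_i,\tau_{i-1}]$ for some $i\ge1$. The equality case of Eq.~\eqref{PROD} then gives $X\le e\,\tau_i^\ell\prod_j\min(1,W_j/\tau_i)$. Summing over $i$ and using Eq.~\eqref{ONE},
\[
\E X\le e\,2^{-k}\sum_{i\ge1}\tau_i^{\ell-\theta k}
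\le e\,2^{-k}\sum_{i\ge1}e^{-i(\lambda-\theta)}\le\frac{e\,2^{-k}}{\lambda-\theta}.
\]
By Eq.~\eqref{BETA}, the sum $\sum_{C\in\phi}\beta_\alpha(C)$ therefore has mean $\mu\le3n/(k(\lambda-\theta))$. Its terms are independent and lie in $[0,1]$. By the Chernoff bound it exceeds $an/2$ with probability at most $(2e\mu/(an))^{an/2}$, which is at most $8^{-n}$ for large $k$. So, except with probability $4^{-n}$, the sum is at most $an/2$ for every $\alpha$.

Fix such a formula and $\alpha\in S$. Call a ranking \emph{good} if $\alpha$ falsifies at most $an$ shortened clauses. By Markov's inequality a ranking is good with $P_\alpha$-probability at least $1/2$. With Eq.~\eqref{LLN} we obtain
\begin{equation}\label{GOOD}
\Pr[\text{the ranking is good}]\ge\tfrac14\,2^{-(1-\sigma(\theta)+\epsilon/4)n}.
\end{equation}

For the repair, add a second random step to the experiment. Select each variable independently with probability $a$. Give the selected variables fresh uniform guesses, and move them to the front of $\pi$ in random order. The whole experiment is invariant under permuting and negating variables, so the new pair $(\pi,b)$ is again uniform.

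Suppose the first ranking is good. For each clause whose shortening is falsified, choose a literal of the original clause that is true under $\alpha$. This gives at most $an$ variables. With probability at least $(a/2)^{an}(1-a)^n\ge2^{-\epsilon n/4}$, exactly these variables are selected and their new guesses agree with $\alpha$. In that case only true literals move to the front of the ranking, and only false literals move to the end. A clause containing a literal that moved to the front now keeps a true literal. Every other clause kept a true literal before, and still keeps it. Combining this with Eq.~\eqref{GOOD} proves the following.

\begin{lemma}\label{UP}
Let $\lambda,\epsilon\in(0,1)$, let $k$ be sufficiently large, and let $\ell=\lceil\lambda k\rceil$. Except with probability $4^{-n}$ over a uniform formula $\phi$, every $\alpha\in S$ satisfies $\RANK(\phi,\ell)$ with probability at least $2^{-(1-\sigma(\lambda)+\epsilon)n}$.
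\end{lemma}

\paragraph{Making the variables nearly independent.}
For the converse we need to pass from a large set of solutions to a distribution that looks like a product on a random clause. For a distribution $\nu$ on $\{0,1\}^n$ and a clause $C$, let $d_\nu(C)$ be the total variation distance between the joint law of the $k$ literals of $C$ and the product of their marginal laws.

Let $Y$ be uniform on a nonempty set $A\subseteq\{0,1\}^n$, and let $i_1,i_2,\dots$ be independent uniform indices. Let $e_s$ be $H(Y_{i_{s+1}}\mid Y_{i_1},\dots,Y_{i_s})$, averaged over the indices. Then $1\ge e_0\ge e_1\ge\dots\ge0$, so $e_s-e_{s+k}\le k/\sqrt n$ for some $s<\sqrt n$.

Condition on the first $s$ indices and the values of $Y$ there. The relative entropy of the law of the next $k$ values with respect to the product of their marginals has average
\[
ke_s-(e_s+\dots+e_{s+k-1})\le k^2/\sqrt n .
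\]
With probability at least $3/4$ over the conditioning, its average over the next $k$ indices is at most $4k^2/\sqrt n$. With probability at least $1/2$, the conditioning retains at least a $2^{-s-1}$ fraction of $A$. Some conditioning has both properties, and the inequalities of Pinsker and Jensen give:

\begin{lemma}\label{PIN}
Every nonempty $A\subseteq\{0,1\}^n$ has a subset of size at least $2^{-\sqrt n-1}|A|$ whose uniform distribution $\nu$ satisfies $\E_C\,d_\nu(C)\le2kn^{-1/4}$.
\end{lemma}

For such a $\nu$ we define the weight of a literal to be its $\nu$-probability of being false. We write $\eta_v$ for the smaller of the two weights belonging to $x_v$.

\paragraph{No deletion rule does better.}
Suppose an $\ell$-shortening $\psi$ of $\phi$ has at least $2^{(\sigma(\lambda)+\epsilon)n}$ solutions. We find a short list of solutions of $\psi$ that excludes too many clauses from $\phi$.

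Apply Lemma~\ref{PIN} to $\sol(\psi)$, and put $G(t)=\frac1n\sum_v\min(\eta_v,t)$. By subadditivity of entropy, $\frac1n\sum_vH(\eta_v)\ge\sigma(\lambda)+\epsilon/2$. So by Eq.~\eqref{ENT},
\[
\frac1{\ln2}\int_0^{1/2}\frac{G(t)-g_\lambda(t)}{t(1-t)}\,dt\ge\frac\epsilon2 .
\]
Since $G(t)\le t$ and $g_\lambda(t)\ge0$, the range $t<\epsilon/12$ contributes at most $\epsilon/4$. Since $\int_0^{1/2}dt/(1-t)=\ln2$, some $t\in[\epsilon/12,1/2]$ has $G(t)-g_\lambda(t)\ge\epsilon t/4\ge\kappa$, where $\kappa=\epsilon^2/48$.

Let $\tau=1-t$, and let $W$ be the weight of a uniform literal. By Eq.~\eqref{MIN},
\[
2\,\E\min(1,W/\tau)=\frac{\tau+G(t)}\tau\ge\frac{\tau^{1-\lambda}+\kappa}\tau\ge(1+\kappa)\tau^{-\lambda}.
\]
Let $X(C)$ be the product of the $\ell$ smallest weights in $C$. As $\tau\ge1/2$ and $\ell-\lambda k<1$, Eq.~\eqref{PROD} gives $\E_CX(C)\ge(1+\kappa)^k2^{-k-1}$. On the other hand,
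\[
X(C)\le2^{-k}+\sum_{j=1}^k2^{1-j}\,\mathbf 1[X(C)\ge2^{-j}].
\]
For large $k$ it follows that some $j\in\{1,\dots,k\}$ has $\Pr_C[X(C)\ge2^{-j}]\ge k^42^{j-k}$.

Only an $O(n^{-1/4})$ fraction of all clauses have $d_\nu(C)>2^{-j-1}$. Hence for at least a $k^42^{j-k-1}$ fraction of all clauses, every subclause of length $\ell$ is false with $\nu$-probability at least $2^{-j-1}$.

Say that a list of assignments \emph{refutes} $C$ if each subclause of length $\ell$ is falsified by some member of the list. A list of $k2^{j+1}$ independent samples from $\nu$ refutes each of the clauses above with probability at least $1-2^ke^{-k}\ge1/2$. So some list of $k2^{j+1}$ solutions of $\psi$ refutes at least a $k^42^{j-k-2}$ fraction of all clauses. It refutes no clause of $\phi$, because all its members satisfy the subclause kept in $\psi$.

For a fixed list that refutes this many clauses, a uniform formula avoids all of them with probability at most $\exp(-k^32^{j-2}n)$. The probability that this happens for some list is thus at most
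\[
\sum_{j=1}^k2^{k2^{j+1}n}\exp(-k^32^{j-2}n)\le4^{-n}.
\]

\begin{lemma}\label{LOW}
Let $\lambda,\epsilon\in(0,1)$, let $k$ be sufficiently large, and let $\ell=\lceil\lambda k\rceil$. Except with probability $4^{-n}$, every $\ell$-shortening of a uniform formula has fewer than $2^{(\sigma(\lambda)+\epsilon)n}$ solutions.
\end{lemma}

Now apply Lemmas~\ref{UP} and~\ref{LOW} with $\epsilon/2$, and transfer them to planted formulas. The first gives a cover by repeating $\RANK$. The second, with Eq.~\eqref{SIZE} and $3/k\le\epsilon/2$, bounds the size of every cover. This proves:

\begin{theorem}\label{T1}
For all $\lambda,\epsilon\in(0,1)$ there is $k_0$ such that the following holds for fixed $k\ge k_0$ and $\ell=\lceil\lambda k\rceil$. With high probability, a planted $k$-CNF $\phi$ with $\lceil2^kn/k\rceil$ clauses satisfies
\[
2^{(1-\sigma(\lambda)-\epsilon)n}\le\del_\ell(\phi)\le2^{(1-\sigma(\lambda)+\epsilon)n},
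\]
and one iteration of $\RANK$ keeps each solution of $\phi$ with probability at least $2^{-(1-\sigma(\lambda)+\epsilon)n}$.
\end{theorem}

\section{Analysis of arbitrary reductions}\label{SEC4}
An arbitrary $\ell$-CNF can imply a clause without implying any short subclause, so the argument for Lemma~\ref{LOW} does not apply to it. We will instead replace it by a stronger formula that has a short description and still has many solutions.

\paragraph{Short descriptions.}
Let $\psi$ be a satisfiable $\ell$-CNF on $N\le n$ variables, with its clauses regarded as sets of literals. Call a set of literals \emph{safe} if it contains no clause of $\psi$. For a solution $\alpha$, the set $I_\alpha$ of literals false under $\alpha$ is safe. Let $0<p\le1/4$, and let $R$ contain each of the $2N$ literals independently with probability $p$. Put
\[
Z(T)=\Pr[T\cup R\text{ is safe}].
\]
If $T$ is safe, then $Z(T)\ge(1-p)^{2N}\ge2^{-4pN}$.

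For each solution $\alpha$, choose $T\subseteq I_\alpha$ minimizing $2^{|T|}Z(T)$. Comparison with the empty set gives $|T|\le4pN$. Comparison with $T\cup L$ gives, for every $L\subseteq I_\alpha$,
\begin{equation}\label{HARD}
\Pr[L\subseteq R\mid T\cup R\text{ is safe}]=p^{|L|}\,\frac{Z(T\cup L)}{Z(T)}\ge(p/2)^{|L|}.
\end{equation}
Since $H(x)\le2\sqrt x$, there are at most $2^{2NH(2p)}\le2^{6\sqrt pN}$ possible sets $T$. Fix the one chosen most often, and let $A$ be the set of solutions that choose it.

Draw $M=\lceil2\ell(2/p)^\ell\ln n\rceil$ independent sets $R_1,\dots,R_M$ from the conditional distribution in Eq.~\eqref{HARD}. All of them are safe. There are fewer than $n^{2\ell}$ sets of at most $\ell$ literals. So with positive probability, every $L$ with $|L|\le\ell$ that lies in $I_\alpha$ for some $\alpha\in A$ also lies in some $R_i$. Fix such a list.

The \emph{formula of the list} consists of all clauses of at most $\ell$ literals that lie in no $R_i$. It contains every clause of $\psi$, and every $\alpha\in A$ satisfies it. We have shown:

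\begin{lemma}\label{LIST}
Let $\psi$ be a satisfiable $\ell$-CNF on $N\le n$ variables, and let $0<p\le1/4$. There is a list of $\lceil2\ell(2/p)^\ell\ln n\rceil$ sets of literals whose formula implies $\psi$ and has at least $2^{-6\sqrt pN}|\sol(\psi)|$ solutions.
\end{lemma}

\paragraph{Two properties of a uniform formula.}
Let $\log k\le\ell<k$ and $\delta=100\ell/k$. We want to show that no $\ell$-CNF implying $\phi$ has more than $2^{\delta n}$ solutions, so we may assume $\delta<1$. For $0\le j\le\lceil\log(1/\delta)\rceil$, set
\[
p_j=2^{-12-4j},\qquad h_j=2^{(23+4j)\ell}\,n,
\]
and choose a constant $\zeta_j\in(0,1/2)$ with $H(\zeta_j)\le2^{-j-4}\delta$.

Let $\mathcal F_j$ be the family of nonempty sets of the following form: fix some variables, and take the solutions of the formula of a list of $\lceil2\ell(2/p_j)^\ell\ln n\rceil$ sets of literals on the remaining variables. There are $3^n$ subcubes, and each set in the list takes at most $2n$ bits to describe. Therefore
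\begin{equation}\label{COUNT}
\ln|\mathcal F_j|\le5\ell\,2^{(13+4j)\ell}\,n\ln n\le\frac{h_j}{10}\ln n .
\end{equation}
For each $A\in\mathcal F_j$, fix a distribution $\nu_A$ given by Lemma~\ref{PIN}, without reference to $\phi$. Let $\Lambda_A$ be the set of literals of weight at least $\zeta_j$ under $\nu_A$. Except with probability $O(4^{-n})$, a uniform formula has the following two properties.

\begin{enumerate}
\item[(a)] For every set $\Lambda$ of literals with $\mu_\Lambda:=m(|\Lambda|/2n)^k\ge40n$, at least $\mu_\Lambda/2$ clauses of $\phi$ have all their literals in $\Lambda$.
\item[(b)] For every $j$ and every $A\in\mathcal F_j$, fewer than $h_j$ clauses of $\phi$ have all their literals in $\Lambda_A$ and are true on all of $A$.
\end{enumerate}

Property (a) fails with probability at most $4^ne^{-5n}\le4^{-n}$, by the Chernoff bound. A clause counted in (b) is false with $\nu_A$-probability $0$, while the product of its weights is at least $\zeta_j^k$. So it has $d_{\nu_A}(C)\ge\zeta_j^k$, and such clauses form an $O(n^{-1/4})$ fraction of all clauses. Since $m=O(n)$ and $h_j\ge n$, the probability that $\phi$ has at least $h_j$ of them is at most
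\[
2^m\big(O(n^{-1/4})\big)^{h_j}\le n^{-h_j/5}.
\]
A union bound using Eq.~\eqref{COUNT} gives (b).

\paragraph{Bounding the number of solutions.}
Assume (a) and (b), and suppose an $\ell$-CNF $\psi$ implies $\phi$ and has more than $2^{\delta n}$ solutions. Let $j\ge0$ be least such that some subcube of dimension at most $2^j\delta n$ contains at least $2^{(1-2^{-j-1})\delta n}$ solutions of $\psi$. The whole cube shows that $j\le\lceil\log(1/\delta)\rceil$.

Apply Lemma~\ref{LIST} with $p_j$ to the restriction of $\psi$ to this subcube. As $6\sqrt{p_j}\,2^j\le2^{-j-3}$, we obtain $A\in\mathcal F_j$ with $A\subseteq\sol(\psi)$ and
\[
\log|A|\ge(1-2^{-j-1}-2^{-j-3})\delta n .
\]
Let $U$ be the set of variables with $\eta_v\ge\zeta_j$ under $\nu_A$. The other variables have joint entropy at most $H(\zeta_j)n\le2^{-j-4}\delta n$. Their most likely joint value therefore has probability at least $2^{-2^{-j-4}\delta n}$. Fix them to this value. Allowing for the loss of $\sqrt n+1$ bits in Lemma~\ref{PIN}, we get a subcube of dimension $|U|$ that contains at least
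\[
2^{(1-\frac34\cdot2^{-j})\delta n}
\]
solutions of $\psi$. If $j=0$, this forces $|U|\ge\delta n/4$. If $j\ge1$, the minimality of $j$ forces $|U|>2^{j-1}\delta n$. In both cases $u=|U|/n$ satisfies $uk\ge25\cdot2^j\ell$.

The set $\Lambda_A$ contains both literals of each variable in $U$ and one literal of every other variable. Using $1+u\ge2^u$ and $k\le2^\ell$, we get
\[
\mu_{\Lambda_A}\ge\frac nk(1+u)^k\ge2^{(25\cdot2^j-1)\ell}\,n\ge2h_j\ge40n .
\]
By (a), at least $h_j$ clauses of $\phi$ have all their literals in $\Lambda_A$. They are true on $A$, because $A\subseteq\sol(\psi)\subseteq S$. This contradicts (b), and proves:

\begin{lemma}\label{GEN}
Let $\log k\le\ell<k$. Except with probability $O(4^{-n})$ over a uniform formula $\phi$, every $\ell$-CNF that implies $\phi$ has at most $2^{100\ell n/k}$ solutions.
\end{lemma}

\paragraph{A matching cover.}
Theorem~\ref{T1} assumes that $\ell/k$ is bounded below, so we give a separate cover for all $1\le\ell<k$. Let $\phi$ be planted, let $q=\ell/(40k)$, and fix a set $Q$ of $\lfloor qn\rfloor$ variables. Consider an assignment $\rho$ to the other variables.

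If a clause $C$ is not satisfied by $\rho$ and has $r>\ell$ literals on $Q$, split these literals into $f_\rho(C)=\lceil r/\ell\rceil$ groups of size at most $\ell$. For any other clause put $f_\rho(C)=1$. Such a clause can keep either a literal satisfied by $\rho$ or all its literals on $Q$. Keeping one group from each split clause, in all possible ways, covers the solutions that extend $\rho$. Hence
\[
\del_\ell(\phi)\le\sum_\rho\prod_{C\in\phi}f_\rho(C).
\]
Given the planted assignment, the clauses are independent, and each has density at most $4/3$ with respect to a random clause. With $x=2qk=\ell/20$,
\[
\E[f_\rho(C)-1]\le\frac43\,2^{-k}\sum_{r>\ell}\frac r\ell\cdot\frac{x^r}{r!}
=\frac{2^{-k}}{15}\sum_{r\ge\ell}\frac{x^r}{r!}
\le\frac{2^{-k}}{15}\Big(\frac e{20}\Big)^\ell\le\frac{2^{-k}}{100}.
\]
Thus $\E\del_\ell(\phi)\le4\cdot2^{n-0.025\ell n/k+0.0145n/k}$. Markov's inequality gives the upper bound in the next theorem. The lower bound follows from Lemma~\ref{GEN} and Eq.~\eqref{SIZE}.

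\begin{theorem}\label{T2}
Fix integers $k\ge2$ and $\ell$ with $\log k\le\ell<k$. With high probability, a planted $k$-CNF $\phi$ with $\lceil2^kn/k\rceil$ clauses satisfies
\[
2^{n-103\ell n/k}\le\cov_\ell(\phi)\le\del_\ell(\phi)\le2^{n-\ell n/(100k)}.
\]
\end{theorem}

Since $\cov_\ell$ does not increase with $\ell$, the lower bound for width $\lceil\log k\rceil$ also holds for all smaller widths. Taking $k=\lfloor\log\Delta\rfloor$ shows that the width in Schuler's reduction must grow logarithmically with the clause density.

\begin{corollary}
For every sufficiently large $\Delta$ and all sufficiently large $n$, there is a CNF $\phi$ with $n$ variables and at most $\Delta n$ clauses such that $\cov_\ell(\phi)>2^{n/2}$ whenever $\ell<\lfloor\log\Delta\rfloor/206$.
\end{corollary}

\section{Concluding remarks}\label{SEC5}
The algorithm $\DELPPZ$ either trusts a guess completely or makes no guess. In the notation of Section~\ref{SEC3} this corresponds to $\eta\in\{0,1/2\}$. Under that restriction, the condition $\E\min(\eta,t)\le g_\lambda(t)$ allows entropy at most $2^\lambda-1$. For $\lambda=1/2$ this is about $0.414$, whereas the graded trust used by $\RANK$ reaches $\sigma(1/2)\approx0.457$.

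Our lower bounds hold for random formulas and hence for the worst case. Our upper bounds are proved only for random formulas, and we claim no faster algorithm for $3$-SAT. We do not know whether every $k$-CNF satisfies $\cov_\ell(\phi)\le2^{n-\Omega(\ell n/k)}$. We also do not know whether arbitrary $\ell$-CNFs can improve on the exponent $1-\sigma(\lambda)$ for random formulas.

\end{document}
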